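# Learning Stabilizing Policies from Noisy Rollouts via a Sketched Unstable Subspace Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning to stabilize (LTS) an unknown linear system with $d_x$ states, $d_u$ inputs and $\ell$ unstable modes. For noise-free dynamics, Toso, Ye and Anderson (2025) obtain a stabilizing gain from $\widetilde{\mathcal O}(\ell^2d_u)$ rollouts and $d_x$ further probes at chosen initial states. We allow process noise in every coordinate, use only random initial states and inputs of unit amplitude, and reduce the count to
$$\mathcal O\big(\ell\log d_x+\sqrt{\ell d_u}\big)$$
observed states. The constant is polynomial in the conditioning of the system. Our gain acts through a random sketch of the left unstable subspace, which may be almost orthogonal to that subspace. We also prove a matching lower bound. Under Gaussian noise and bounded inputs, and for $\ell\le d_u\le d_x^{1/6}$, no adaptive algorithm that returns a static gain can improve either term.

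## 1 Introduction

Policy gradient (PG) methods converge globally on the linear quadratic regulator (LQR) problem, provided they start from a stabilizing gain (Fazel et al., 2018). When the system is unknown, that gain must itself be learned. Discount annealing does this by solving a sequence of damped LQR problems (Lamperski, 2020; Perdomo et al., 2021; Zhao et al., 2024), at a cost polynomial in the state dimension.

Large systems often have few unstable modes, and only those modes need feedback. Toso, Ye and Anderson (2025) use this fact by estimating the left unstable subspace and running discounted PG on it. Their main theorem and its corollary give a stabilizing gain from $\widetilde{\mathcal O}(\ell^2d_u)+\mathcal O(d_x)$ rollouts. The second term comes from starting the system at every coordinate vector, which reveals the drift matrix and lets them simulate its adjoint. This step needs noise-free transitions and chosen initial states.

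Noise changes the problem. With unit noise in each coordinate, every observation contains a disturbance of norm about $\sqrt{d_x}$. When $d_u\ll d_x$, this hides the response of the stable modes to any input of unit amplitude. Those modes still matter, because they feed into the unstable ones. We therefore ask:

- *Can a stabilizing gain be learned from noisy data with fewer samples than there are states, and fewer than there are inputs?*
- *Does the learned representation have to be close to the left unstable subspace?*
- *What is the best possible dependence on $\ell$, $d_u$ and $d_x$?*

### 1.1 Contributions

- **Sample complexity under noise:** Our algorithm uses $\mathcal O(\ell+\sqrt{\ell d_u})$ rollouts, containing $\mathcal O(\ell\log d_x+\sqrt{\ell d_u})$ states in total (Theorem 2). It covers every system covered by Toso et al., as well as sub-Gaussian process noise and unstable eigenvalues of any geometric multiplicity. If $d_u\le d_x$, the LQR cost of the learned gain is within a dimension-free factor of optimal.

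- **A weaker notion of representation accuracy:** Toso et al. require a subspace distance that is exponentially small in $\ell$. We only require certain $\ell\times\ell$ products to be accurate, with a tolerance that depends on the conditioning alone (Definition 1 and Theorem 1).

- **A matching lower bound:** Both terms are necessary for adaptive algorithms that return static gains of any rank and norm (Theorem 3).

### 1.2 Related Work

- **Learning to stabilize on the unstable subspace:** Hu et al. (2022) stabilize a noise-free system from one trajectory under coupling and spectral conditions. Zhang et al. (2024) add noise. They assume distinct eigenvalues and $|\lambda_1||\lambda_{\ell+1}|<1$, probe each input with an amplitude proportional to the state, and return a controller that acts once every few steps. Their single-trajectory model is more restrictive than our rollout model. Zhang et al. (2025) treat noisy outputs under a small-gain assumption, with a number of rollouts linear in the numbers of inputs and outputs. Werner and Peherstorfer (2023) need very few state samples, but obtain the left unstable subspace from adjoint information. Full identification under noise takes a number of samples linear in $d_x+d_u$ (Dean et al., 2020).

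- **Estimation from few samples:** Our first phase is block power iteration followed by dynamic mode decomposition (Schmid, 2010), and is close to the first stages of Zhang et al. (2024). The sketches rest on approximate matrix multiplication (Sarlós, 2006). Square-root rates for quadratic functionals appear in Kong and Valiant (2018). The leakage through stable modes that we must control is the *spillover* of Balas (1978).

- **Lower bounds:** Tsiamis et al. (2022) and Zeng et al. (2023) show that poorly conditioned systems can be exponentially hard to stabilize. Our hard systems are uniformly well conditioned. We use rotation invariance as in matrix–vector lower bounds (Simchowitz et al., 2018; Braverman et al., 2020), and a Wishart density comparison in the spirit of Bubeck et al. (2016). We also use the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986) and a Remez inequality for the spectral radius. That inequality reflects the subharmonicity theorem of Vesentini (1968). Rudelson and Vershynin (2014) applied Remez inequalities to random determinants.

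### 1.3 Notation

We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\sigma_j(\cdot)$ for the $j$-th largest singular value. A random vector $y$ is *$\mu$-sub-Gaussian* if $\mathbb E e^{v^\top y}\le e^{\mu^2\|v\|^2/2}$ for all $v$. The letter $C$ denotes an absolute constant that may change between occurrences. With $\kappa\ge2$ as in Assumption 1, $a\lesssim b$ means $a\le\kappa^Cb$.

## 2 Problem Formulation

The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^{d_x},\quad u_t\in\mathbb R^{d_u},\quad d_x\ge2. \tag{1}$$
The pair $(A,B)$ is stabilizable. Counted with multiplicity, $A$ has $\ell\ge1$ eigenvalues outside the unit circle, and the others lie strictly inside it. Initial states satisfy $\mathbb E x_0x_0^\top=I$. All initial states and disturbances are centered and mutually independent. The law of $w_t$ is unknown, and $w_t=0$ is the setting of Toso et al.

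At each step, a learner either applies an input and observes the next state, or begins a new rollout and observes its random initial state. Each observed state counts as one *sample*.

**Goal:** Find $K\in\mathbb R^{d_u\times d_x}$ with $\rho(A+BK)<1$ from as few samples as possible.

We also bound the undiscounted LQR cost with unit weights,
$$J(K)=\sum_{t\ge0}\big(\|(A+BK)^t\|_F^2+\|K(A+BK)^t\|_F^2\big).$$

### 2.1 Stabilizing Only the Unstable Modes

Let $\Pi$ be the spectral projector of $A$ for its unstable eigenvalues. Write $\Pi=U\Psi^\top$, where $U\in\mathbb R^{d_x\times\ell}$ is an orthonormal basis of the right unstable subspace. Then $\Psi^\top U=I$, and $\Psi$ spans the left unstable subspace. Put $A_u=U^\top AU$ and $B_u=\Psi^\top B$, so that $AU=UA_u$ and $\Psi^\top A=A_u\Psi^\top$. Let $P$ be the stabilizing Riccati solution for $(A_u,B_u)$ with unit weights.

**Assumption 1.** The learner knows $\ell$ and a number $\kappa\ge2$ with the following properties. The vectors $x_0$ and $w_t$ are $\kappa$-sub-Gaussian, the norms $\|A\|,\|B\|,\|P\|$ are at most $\kappa$, and
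$$\|A^t(I-\Pi)\|\le\kappa e^{-t/\kappa},\qquad\|A_u^{-t}\Psi^\top\|\le\kappa e^{-t/\kappa}\qquad(t\ge0).$$

By Gelfand's formula and stabilizability, every pair $(A,B)$ above satisfies these bounds for some finite $\kappa$. They do not depend on the choice of $U$. They imply $\|\Psi\|\le\kappa$ and $\|A_u^{-t}\|\le\kappa e^{-t/\kappa}$.

### 2.2 Controller Representation

We use gains of the form
$$K=\widehat S\,\theta\,\widehat\Phi^\top,\qquad \widehat S\in\mathbb R^{d_u\times\ell},\quad\theta\in\mathbb R^{\ell\times\ell},\quad\widehat\Phi\in\mathbb R^{d_x\times\ell}.$$
The ideal factors are $\widehat S=B_u^\top$ and $\widehat\Phi=\Psi$. With them, $\theta$ only has to stabilize $(A_u,B_uB_u^\top)$. We denote estimates of this pair by $(\widehat A,\widehat G)$, and we write $\Lambda_j=A^j(I-\Pi)B$ for the impulse response of the stable modes.

**Definition 1.** The representation $(\widehat A,\widehat G,\widehat\Phi,\widehat S)$ is *$\varepsilon$-accurate* if, for some choice of $U$,
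$$\max\big\{\|\widehat A-A_u\|,\ \|\widehat\Phi^\top U-I\|,\ \|\widehat G-B_u\widehat S\|,\ \|B_u\widehat S-B_uB_u^\top\|\big\}\le\varepsilon, \tag{2}$$
$$\|\widehat\Phi^\top\Lambda_j\widehat S\|\le\varepsilon e^{-j/(2\kappa)}\qquad(j\ge0). \tag{3}$$

All the matrices in (2) and (3) are $\ell\times\ell$. Neither $\widehat\Phi-\Psi$ nor $\widehat S-B_u^\top$ needs to be small.

## 3 Learning the Sketched Unstable Representation

Fix $\delta\in(0,1/2)$ and put $L=\ell+\log(1/\delta)$.

**Estimating the right unstable subspace:** Run $n_0$ rollouts with zero input up to time $T+1$. Let $X_t\in\mathbb R^{d_x\times n_0}$ collect their states at time $t$. Let $\widehat U\widehat\Sigma\widehat V^\top$ be the rank-$\ell$ truncated singular value decomposition of $X_T$, and set
$$\widehat A=\widehat U^\top X_{T+1}\widehat V\widehat\Sigma^{-1}. \tag{4}$$

**Lemma 1.** *If $n_0\ge\kappa^CL$, then with probability at least $1-\delta/2$ there is a choice of $U$ for which*
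$$\|\widehat U-U\|+\|\widehat A-A_u\|\lesssim\sqrt{d_x}\,e^{-T/\kappa}.$$

**Sketching the left unstable subspace:** Define $\mathcal D=\widehat A^{-h}\widehat U^\top$. After $h$ steps with zero input, $\mathcal Dx_h$ is a noisy reading of $\Psi^\top x_0$, so we correlate it with $x_0$. We treat inputs in the same way.

Specifically, collect three fresh batches of $n$ rollouts. The first has zero input. In the other two, $u_0$ is uniform on $\{\pm1\}^{d_u}$ and later inputs are zero. Set
$$\widehat\Phi=\frac1n\sum_{\text{batch 1}}x_0(\mathcal Dx_h)^\top,\qquad \widehat S=\frac1n\sum_{\text{batch 2}}u_0(\mathcal Dx_{h+1})^\top,\qquad\widehat G=\widehat S'^{\top}\widehat S, \tag{5}$$
where $\widehat S'$ is computed like $\widehat S$ from the third batch.

**Theorem 1.** *Let $\varepsilon\in(0,1)$, and suppose that*
$$h\ge C\kappa\log\frac\kappa\varepsilon,\qquad T\ge\kappa\log d_x+Ch\kappa\log\kappa,\qquad n_0\ge\kappa^CL,\qquad n\ge\kappa^C\Big(\frac L{\varepsilon^2}+\frac{\sqrt{Ld_u}}\varepsilon\Big).$$
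*With probability at least $1-\delta$, the representation (4)–(5) is $\varepsilon$-accurate, and*
$$\|\widehat\Phi\|\lesssim\sqrt{1+d_x/n},\qquad\|\widehat S\|\lesssim\sqrt{1+d_u/n}. \tag{6}$$

The square root has a simple source. On any $\ell$ fixed directions, the sampling error of $\widehat\Phi$ is of order $\sqrt{\ell/n}$, whatever $d_x$ is. The feedback loop multiplies this error by $\|\widehat S\|$, which is of order $\sqrt{d_u/n}$ when $n\le d_u$. The product is small once $n\gg\sqrt{\ell d_u}$.

**Remark 1.** The columns of $\widehat\Phi$ lie in the span of $n$ initial states. For Gaussian $x_0$, the squared cosines of the principal angles between $\widehat\Phi$ and the left unstable subspace therefore have expected sum at most $\ell n/d_x$. When $d_x\gg\ell n$, the two subspaces are nearly orthogonal.

## 4 Learning to Stabilize on the Sketched Subspace

Consider the $\ell$-dimensional LQR cost $\widehat J(\theta)=\operatorname{tr}\widehat P_\theta$, where
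$$\widehat P_\theta=\sum_{t\ge0}\big((\widehat A+\widehat G\theta)^t\big)^\top(I+\theta^\top\theta)(\widehat A+\widehat G\theta)^t.$$
We need any $\theta$ with
$$\widehat J(\theta)\le\inf\widehat J+1. \tag{7}$$
It can be computed from a Riccati equation. It can also be computed by discount annealing followed by PG, using exact gradients on $(\widehat A,\widehat G)$ (Perdomo et al., 2021; Fazel et al., 2018). Neither method takes further samples.

**Lemma 2.** *There is an absolute constant $C_1$ with the following property. If the representation is $\kappa^{-C_1}$-accurate, then $\inf\widehat J<\infty$, and for every $\theta$ satisfying (7) the gain $K=\widehat S\theta\widehat\Phi^\top$ obeys*
$$\rho(A+BK)\le1-\kappa^{-C},\qquad J(K)\lesssim d_x+\ell(1+\|\widehat S\|)^2(1+\|\widehat\Phi\|)^2.$$

**Algorithm 1: Learning to stabilize on the sketched subspace**

1. Put $\varepsilon=\kappa^{-C_1}$, and take the smallest integers $h,T,n_0,n$ allowed by Theorem 1.
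2. Compute $\widehat U$ and $\widehat A$ from $n_0$ rollouts, as in (4).
3. Compute $\widehat\Phi$, $\widehat S$ and $\widehat G$ from $3n$ rollouts, as in (5).
4. Find $\theta$ satisfying (7), and return $K=\widehat S\theta\widehat\Phi^\top$.

If any step is undefined, the algorithm returns $K=0$.

## 5 Sample Complexity Analysis

We first state the guarantee for Algorithm 1, and then show that its dependence on the dimensions cannot be improved.

**Theorem 2 (Main result).** *Let Assumption 1 hold, and let $L=\ell+\log(1/\delta)$. Algorithm 1 uses nonadaptive inputs with entries in $\{0,\pm1\}$, at most $\kappa^C(L+\sqrt{Ld_u})$ rollouts, and at most*
$$\kappa^C\big(L\log d_x+\sqrt{Ld_u}\big)$$
*samples. With probability at least $1-\delta$, it returns a gain of rank at most $\ell$ with*
$$\rho(A+BK)\le1-\kappa^{-C}.$$
*If $d_u\le d_x$, then on the same event $J(K)\le\kappa^C\inf_{K'}J(K')$.*

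Compared with Toso et al., the term $d_x$ becomes $\ell\log d_x$, the term $\ell^2d_u$ becomes $\sqrt{\ell d_u}$, and noise is allowed. Both results hide polynomial factors in system parameters.

There are three trade-offs. Our bound is polynomial in the inverse decay rate of the stable modes, whereas their explicit dependence on it is logarithmic. We fit an $\ell$-dimensional model, whereas they estimate gradients from rollouts. Finally, for fixed $\kappa$, our first phase lets the state grow polynomially in $d_x$.

**Theorem 3 (Lower bound).** *There are absolute constants $\kappa_0,d_0,c_0>0$ with the following property. Let $d_x\ge d_0$ and $1\le\ell\le d_u\le d_x^{1/6}$, and let $x_0,w_t\sim\mathcal N(0,I)$. Consider any adaptive, randomized learner whose inputs satisfy $\|u_t\|^2\le d_x^{1/6}$ and which returns a gain $K$ after at most*
$$c_0\big(\ell\log d_x+\sqrt{\ell d_u}\big)$$
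*samples. Then some system with $\ell$ unstable modes satisfies Assumption 1 with $\kappa=\kappa_0$ and has $\mathbb P\big(\rho(A+BK)<1\big)\le1/10$.*

The condition $d_u\ge\ell$ is nearly forced by Assumption 1. Let $M_\star$ be the optimal closed loop of $(A_u,B_u)$. For $t=\lceil C\kappa\log\kappa\rceil$ we have $\|M_\star^t\|<1<\sigma_\ell(A_u^t)$, so $A_u^t-M_\star^t$ is invertible. Its rank is at most $td_u$, and hence $d_u\ge\ell/t$.

**Proof idea:** Theorem 2 follows from Theorem 1 and a small-gain argument. For Theorem 3, we hide a small system in a random subspace. The learner can build its gain from observed states, but it cannot read their hidden coordinates. The closed-loop matrix is then a trigonometric polynomial in an angle that is independent of the learner's information. If it is stable for a constant fraction of real angles, a Remez inequality bounds its spectral radius at complex angles too. We construct systems for which that bound fails.

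**Corollary 1.** *Fix $\kappa\ge\kappa_0$. Under the dimension, noise and input conditions of Theorem 3, the minimax number of samples needed to learn a stabilizing gain with probability $3/4$ is*
$$\Theta\big(\ell\log d_x+\sqrt{\ell d_u}\big).$$

This follows from the two theorems, because the inputs of Algorithm 1 satisfy $\|u_t\|^2\le d_u\le d_x^{1/6}$.

## 6 Conclusions and Future Work

A stabilizing gain can be learned from noisy rollouts without an accurate estimate of the left unstable subspace. It is enough for the representation to be accurate on the directions that close the feedback loop. This gives the rate $\ell\log d_x+\sqrt{\ell d_u}$, which is optimal in the setting of Theorem 3.

We do not claim optimality for noise-free data, for dynamic controllers, or when $d_u$ is comparable to $d_x$. The best exponent of $\kappa$ is also left open.

# Appendix

## A Appendix Roadmap

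Appendix B collects the probabilistic and polynomial inequalities we use. Appendix C proves Lemma 1 and Theorem 1. Appendix D proves Lemma 2 and Theorem 2. Appendix E proves Theorem 3.

## B Auxiliary Results

**Lemma 3.** *Let $(a_i,b_i)\in\mathbb R^p\times\mathbb R^q$, $i\le n$, be independent pairs, with $a_i$ $\mu$-sub-Gaussian and $b_i$ $\mu'$-sub-Gaussian. Each of the following holds with probability at least $1-2e^{-s}$:*
$$\Big\|\frac1n\sum_i\big(a_ib_i^\top-\mathbb Ea_ib_i^\top\big)\Big\|\le C\mu\mu'\Big(\sqrt{\frac{p+q+s}n}+\frac{p+q+s}n\Big),$$
$$\|[a_1,\dots,a_n]\|\le C\mu\sqrt{n+p+s}.$$

*Proof.* A product of two sub-Gaussian variables is subexponential, whether or not they are independent. Bernstein's inequality and a union bound over $1/4$-nets of sizes $9^p$ and $9^q$ give the first bound (Vershynin, 2018, Lemma 2.7.7, Theorem 2.8.1 and Section 4.4). Taking $b_i=a_i$ gives the second. ∎

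**Lemma 4.** *Let $G$ be a $p\times q$ standard Gaussian matrix with $p\le q$.*

*(a) $\mathbb E\|G\|\le2\sqrt q$ and $\mathbb E\|G\|^2\le Cq$. With probability at least $1-2e^{-s^2/2}$, all singular values of $G$ are within $\sqrt p+s$ of $\sqrt q$.*

*(b) Let $V=[v_1,\dots,v_r]$ be orthonormal queries, each chosen from earlier responses and independent randomness, and let $V_\perp$ complete $V$ to an orthogonal matrix. If the responses are $Gv_i$, then $GV$ is standard Gaussian, and $GV_\perp$ is standard Gaussian given the transcript. If $p=q$ and the responses are $(Gv_i,G^\top v_i)$, then $V_\perp^\top GV_\perp$ is standard Gaussian given the transcript.*

*(c) If $G_1,G_2$ are independent $k\times k$ standard Gaussian matrices and $\eta\le1/2$, then $\mathbb P\big(|\det(G_1-\mathrm iG_2)|^{1/k}\le\eta\sqrt k\big)\le3\eta$.*

*Proof.* Part (a) is standard (Davidson and Szarek, 2001). For (b), use induction. Given the past, rotation invariance lets us take the next query to be a coordinate vector of the unexplored block. The response reveals one column of that block, or one row and one column. The remaining entries are independent of it.

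For (c), Gram–Schmidt over $\mathbb C$ writes $|\det(G_1-\mathrm iG_2)|$ as a product of independent variables $\chi_{2j}$, $j\le k$. We have $\mathbb E\chi_2^{-1}<1.26$, and $\mathbb E\chi_{2j}^{-1}\le(2j-2)^{-1/2}\le j^{-1/2}$ for $j\ge2$. By Markov's inequality, the probability is at most $1.26(\eta\sqrt k)^k/\sqrt{k!}\le1.26(\eta\sqrt e)^k\le3\eta$. ∎

**Lemma 5 (Remez inequality for the spectral radius).** *Let $M(\zeta)=\sum_{j=-r}^rM_j\zeta^j$ have square matrix coefficients. If $\rho(M(\zeta))\le1$ on at least a fraction $\eta$ of the unit circle, then*
$$\rho(M(\zeta))\le\Big(\frac{(1+|\zeta|)^2}{\eta^2|\zeta|}\Big)^r\quad\text{for all }\zeta\ne0,\qquad\text{and}\qquad\rho(M_r)\le\eta^{-2r}.$$

*Proof.* Let $E$ be the closed subset of the circle on which $\rho(M)\le1$. Choose $\zeta_0,\dots,\zeta_n\in E$ in cyclic order, cutting $E$ into $n+1$ parts of equal measure. Their pairwise angular distances are at least $\eta$ times those of the $(n+1)$-th roots of unity. By concavity of the sine, the same holds for their Euclidean distances. Hence $\prod_{b\ne a}|\zeta_a-\zeta_b|\ge\eta^n(n+1)$.

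Lagrange interpolation now gives
$$|f(\zeta)|\le\big((1+|\zeta|)/\eta\big)^n\max_E|f|$$
for every polynomial $f$ of degree at most $n$. Apply this to $f(\zeta)=\zeta^{rk}\operatorname{tr}M(\zeta)^k$, with $n=2rk$. On $E$, $|f|$ is at most the dimension of $M$.

Take $k$-th roots and use $\limsup_k|\operatorname{tr}M^k|^{1/k}=\rho(M)$. This identity holds because $\sum_kw^k\operatorname{tr}M^k=\sum_j(1-\lambda_jw)^{-1}$ has a pole at the reciprocal of each nonzero eigenvalue. The first claim follows. For the second, divide by $|\zeta|^r$ and let $\zeta\to\infty$. ∎

We will use Lemma 5 together with the following observation. If $G_1,G_2$ are independent standard Gaussian matrices and $\zeta$ is independent and uniform on the unit circle, then
$$G(\zeta)=\tfrac12(G_1-\mathrm iG_2)\zeta+\tfrac12(G_1+\mathrm iG_2)\zeta^{-1} \tag{8}$$
is again a real standard Gaussian matrix.

## C Learning the Sketched Unstable Representation

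### C.1 Proof of Lemma 1

We have $\Psi^\top X_T=(A_u)^TZ$, where the columns of $Z$ are independent and have the form
$$\Psi^\top x_0+\sum_{t<T}A_u^{-t-1}\Psi^\top w_t.$$
They are $\kappa^C$-sub-Gaussian. Their covariance is at least $\Psi^\top\Psi$, which is at least $I$ because $U^\top\Psi=I$. Lemma 3 gives $\sigma_\ell(Z)\ge\sqrt{n_0/2}$ with probability at least $1-\delta/6$. On this event,
$$\sigma_\ell(X_T)\ge\sigma_\ell(\Psi^\top X_T)/\|\Psi\|\ge\kappa^{-2}e^{T/\kappa}\sqrt{n_0/2}.$$

The columns of $(I-\Pi)X_T$ and of $W_T=X_{T+1}-AX_T$ are also $\kappa^C$-sub-Gaussian. With probability at least $1-\delta/3$, both matrices have norm $\lesssim\sqrt{d_x+n_0}\le\sqrt{2d_xn_0}$. Since $\widehat U=X_T\widehat V\widehat\Sigma^{-1}$, we obtain
$$\|(I-\Pi)\widehat U\|+\|\widehat A-\widehat U^\top A\widehat U\|\le\frac{\|(I-\Pi)X_T\|+\|W_T\|}{\sigma_\ell(X_T)}\lesssim\sqrt{d_x}\,e^{-T/\kappa}.$$

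Next, $U\Psi^\top\widehat U=\widehat U-(I-\Pi)\widehat U$. So the singular values of $\Psi^\top\widehat U$ are within $\|(I-\Pi)\widehat U\|$ of one. Its orthogonal polar factor $O$ therefore satisfies $\|\widehat U-UO\|\le2\|(I-\Pi)\widehat U\|$. Replace $U$ by $UO$, and use $\|\widehat U^\top A\widehat U-A_u\|\le2\kappa\|\widehat U-U\|$. ∎

### C.2 Proof of Theorem 1

Condition on first-phase data for which the conclusion of Lemma 1 holds. The choice of $T$ gives
$$\varepsilon_0:=\|\widehat U-U\|+\|\widehat A-A_u\|\le\kappa^{-7h}\le\varepsilon.$$

**The decoder.** We have $\|\widehat A^{-1}\|\le2\kappa$ and $\|\widehat A^{-1}-A_u^{-1}\|\le2\kappa^2\varepsilon_0$. Telescoping gives
$$\|\mathcal D-A_u^{-h}U^\top\|\le h(2\kappa)^{h-1}2\kappa^2\varepsilon_0+\kappa\varepsilon_0\le\kappa^{5h}\varepsilon_0.$$
Also, $A_u^{-h}U^\top A^j=A_u^{j-h}\Psi^\top+A_u^{-h}U^\top A^j(I-\Pi)$. For $0\le j\le h$, the bounds $\|A^j\|\le\kappa^h$ and $\kappa^{-h}\le e^{-h/\kappa}$ then give
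$$\|\mathcal DA^j-A_u^{j-h}\Psi^\top\|\le2\kappa^2e^{-h/\kappa},\qquad\|\mathcal DA^j\|\le3\kappa^2e^{-(h-j)/\kappa}.$$

The second bound is summable over $j$, uniformly in $h$. Hence the vectors $\mathcal Dx_h$ and $\mathcal Dx_{h+1}$ in (5) are $\kappa^C$-sub-Gaussian. Put $F=(\mathcal DA^h)^\top$ and $S=B^\top F$. Isotropy of $x_0$ and $u_0$, together with the first bound at $j=h$, gives
$$\mathbb E\widehat\Phi=F,\qquad\mathbb E\widehat S=\mathbb E\widehat S'=S,\qquad\|F-\Psi\|+\|S-B_u^\top\|\lesssim e^{-h/\kappa}. \tag{9}$$

**Sampling errors.** Each sketch is $1/n$ times a product of two data matrices. Since $n\ge L$, the second bound of Lemma 3 gives (6), except with probability $4\delta/100$.

Now let $V$ have $\ell$ columns and be independent of batch 1, and let $j\ge0$. Apply the first bound of Lemma 3 to the pairs $(V^\top x_0,\mathcal Dx_h)$, with $s=j+\log(200/\delta)$. Except with probability $e^{-j}\delta/100$,
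$$\|V^\top(\widehat\Phi-F)\|\lesssim(1+j)\|V\|\sqrt{L/n}. \tag{10}$$
The same bound holds for $\widehat S-S$ and $\widehat S'-S$, whenever $V$ is independent of the corresponding batch.

**Accuracy.** Using $\Psi^\top U=I$ and $\Psi^\top\Lambda_j=0$, write
$$\begin{aligned}
\widehat\Phi^\top U-I&=(\widehat\Phi-F)^\top U+(F-\Psi)^\top U,\\
B_u\widehat S-B_uB_u^\top&=B_u(\widehat S-S)+B_u(S-B_u^\top),\\
\widehat G-B_u\widehat S&=(\widehat S'-S)^\top\widehat S+(S-B_u^\top)^\top(\widehat S-S)+(S-B_u^\top)^\top S,\\
\widehat\Phi^\top\Lambda_j\widehat S&=(\widehat\Phi-F)^\top\Lambda_j\widehat S+F^\top\Lambda_j(\widehat S-S)+(F-\Psi)^\top\Lambda_jS.
\end{aligned}$$
Bound the last term of each line by (9), and every other term by (10) and (6). In (10), take $j=0$ for the first three lines. This is valid because the three batches are independent. The failure probabilities, including that of (6), sum to less than $\delta/2$.

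Put $\beta=\sqrt{(L/n)(1+d_u/n)}+e^{-h/\kappa}$. The first three lines have norm $\lesssim\beta$. The fourth has norm $\lesssim(1+j)e^{-j/\kappa}\beta\lesssim e^{-j/(2\kappa)}\beta$. The choices of $n$ and $h$ now give (2) and (3). ∎

## D Stabilizing Only the Unstable Modes

Sections D.1 and D.2 prove Lemma 2. The representation is $\varepsilon$-accurate with $\varepsilon=\kappa^{-C_1}$. No constant hidden in $\lesssim$ depends on $C_1$, which we choose last.

### D.1 The Low-Dimensional Gain

Let $K_\star$ be the optimal gain for $(A_u,B_u)$, and let $M_\star=A_u+B_uK_\star$. The Riccati equations give
$$K_\star=-B_u^\top PM_\star,\qquad M_\star^\top PM_\star\preceq P-I,\qquad I\preceq P\preceq\kappa I.$$
Thus $\theta_\star=-PM_\star$ satisfies $\|\theta_\star\|\lesssim1$ and $A_u+B_uB_u^\top\theta_\star=M_\star$.

By (2), the matrix $M'=\widehat A+\widehat G\theta_\star$ satisfies $\|M'-M_\star\|\lesssim\varepsilon$. For large $C_1$, this gives $M'^\top PM'\preceq P-I/2$. Summing along the trajectory yields $\widehat P_{\theta_\star}\preceq2(1+\|\theta_\star\|^2)P$. In particular, $\inf\widehat J<\infty$.

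The Riccati solution $\widehat P$ of $(\widehat A,\widehat G)$ satisfies $\widehat P\preceq\widehat P_\theta$ for every stabilizing $\theta$. Under (7), $\widehat P_\theta-\widehat P$ is positive semidefinite with trace at most one. Hence $\|\widehat P_\theta\|\le\|\widehat P_{\theta_\star}\|+1\lesssim1$.

Put $M=\widehat A+\widehat G\theta$. The Lyapunov equation for $\widehat P_\theta$ gives $\|\theta\|\lesssim1$ and $\|M^t\|^2\le\|\widehat P_\theta\|(1-1/\|\widehat P_\theta\|)^t$. We may therefore fix $r=1-\kappa^{-C}\ge1/2$ such that
$$\sum_{t\ge0}r^{-t}\big(\|M^t\|+e^{-t/(2\kappa)}\big)\lesssim1. \tag{11}$$

### D.2 Lifting the Controller

Define the matrix sequences
$$x_t=(A+BK)^t,\qquad z_t=\Psi^\top x_t,\qquad v_t=\theta\widehat\Phi^\top x_t,\qquad e_t=\widehat\Phi^\top x_t-z_t.$$
Then $Kx_t=\widehat Sv_t$ and $v_t=\theta(z_t+e_t)$. Moreover,
$$\begin{aligned}
x_t&=Uz_t+A^t(I-\Pi)+\sum_{j<t}\Lambda_j\widehat Sv_{t-1-j},\\
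e_t&=(\widehat\Phi^\top U-I)z_t+\widehat\Phi^\top A^t(I-\Pi)+\sum_{j<t}\widehat\Phi^\top\Lambda_j\widehat Sv_{t-1-j},\\
z_{t+1}&=Mz_t+\widehat G\theta e_t+(A_u-\widehat A)z_t+(B_u\widehat S-\widehat G)v_t.
\end{aligned}$$

Fix a finite horizon $\tau$, and write $|y|=\sum_{t\le\tau}r^{-t}\|y_t\|_F$ for any sequence $y$. By (2), (3) and (11),
$$|v|\lesssim|z|+|e|,\qquad|e|\lesssim\|\widehat\Phi\|_F+\varepsilon(|z|+|v|),\qquad|z|\lesssim\sqrt\ell+|e|+\varepsilon(|z|+|v|).$$
For large $C_1$, the terms containing $\varepsilon$ can be absorbed. This leaves $|z|+|v|\lesssim\sqrt\ell(1+\|\widehat\Phi\|)$. The formula for $x_t$ then gives
$$|x|+|Kx|\lesssim\sqrt{d_x}+\sqrt\ell\,(1+\|\widehat S\|)(1+\|\widehat\Phi\|).$$
This bound is uniform in $\tau$, so $\rho(A+BK)\le r$. Its square bounds $J(K)$. ∎

### D.3 Proof of Theorem 2

The algorithm uses $n_0+3n$ rollouts and at most $n_0(T+2)+3n(h+2)$ samples. Its parameters satisfy $h\lesssim1$, $T\lesssim\log d_x$, $n_0\lesssim L$ and $n\lesssim L+\sqrt{Ld_u}$, which gives the stated counts. Theorem 1 and Lemma 2 give the stability margin.

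Finally, suppose $d_u\le d_x$. Since $n\ge\ell$ and $n^2\ge\ell d_u$, (6) gives
$$J(K)\lesssim d_x+\ell(1+d_u/n)(1+d_x/n)\le5d_x.$$
Every gain has cost at least $d_x$, from the term $t=0$. ∎

## E Sample Complexity Lower Bound

Symbols introduced in this appendix are local to it. Put $d=d_x$, $m=d_u$ and $\eta=1/100$. We first fix a sufficiently large absolute constant $\lambda\ge2$, and then choose $\kappa_0$ and $d_0$ large in terms of $\lambda$.

The hard systems have the form
$$A=O\begin{bmatrix}\bar A&0\\0&0\end{bmatrix}O^\top,\qquad B=O\begin{bmatrix}\bar B\\0\end{bmatrix}.$$
Here $O$ is Haar distributed on the orthogonal group, and the random *core* $(\bar A,\bar B)$ has dimension $k\le4m$. Every observed state equals $O(\bar x,g)$, where $\bar x$ is the core state and $g\sim\mathcal N(0,I_{d-k})$ is fresh. If $\bar K$ denotes the first $k$ columns of $KO$, then
$$\rho(A+BK)=\rho(\bar A+\bar B\bar K).$$

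### E.1 Reduction to a Blind Learner

An *environment* with private randomness $\omega$ exchanges messages with a learner. On a fixed schedule, it also produces vectors $y_1,\dots,y_p\in\mathbb R^k$. Its messages and vectors are functions of $\omega$ and the learner's earlier moves.

Each index is designated in advance as *clean* or *noisy*. The clean vectors must be linearly independent almost surely. Every inner product involving a clean vector is announced as soon as both vectors exist. We compare two games.

- In the **real game**, the learner also receives each vector $O(y_i,g_i)$. Here $g_i=0$ for clean indices, and $g_i$ is a fresh standard Gaussian for noisy ones. The learner outputs $K$, which determines $\bar K$.

- In the **blind game**, the learner receives only messages and announcements. At the end, the environment appends $m$ independent standard Gaussian *spare* vectors, which count as noisy. The learner outputs a coefficient matrix $\alpha$, and $\bar K=\alpha[y_1,\dots,y_{p+m}]^\top$.

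**Lemma 6.** *Suppose that $\mathbb E\sum_{i\text{ noisy}}\|y_i\|^2\le R$ for every blind learner, where $R\ge1$. Suppose also that $d\ge2k$ and $d\ge CR^2(p+m)$. Then for every real learner there is a blind learner such that the two laws of $(\omega,\bar K)$ are within total variation distance $3\eta$.*

*Proof.* **Step 1: only the Gram matrix matters.** Let $f_1,f_2,\dots$ be the Gram–Schmidt basis of the vectors $(y_i,g_i)$, and put $o_i=Of_i$. Condition on $\omega$, all the $g_j$, the learner's randomness, and $o_1,\dots,o_{i-1}$. Then $f_i$ is determined. By induction, $O$ is uniform among the orthogonal maps with $Of_j=o_j$ for $j<i$. So $o_i$ is a uniform unit vector orthogonal to $o_1,\dots,o_{i-1}$.

A learner who sees the growing Gram matrix of the $(y_i,g_i)$ can therefore draw the $o_i$ itself. It then recovers correctly distributed observations from the Cholesky factor of that matrix.

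After $K$ is chosen, extend the frame by $o_{p+1},\dots,o_{p+m}$ so that its span contains the rows of $K$. The images of these new vectors under $O^\top$ form a uniform frame orthogonal to $f_1,\dots,f_p$. The same law results from continuing Gram–Schmidt with $m$ fresh standard Gaussian vectors in $\mathbb R^d$, whose core parts we take as the spare vectors.

Write $\widetilde Y=[f_i]\,\mathcal R$ for the resulting QR factorization of all $p+m$ vectors. Then
$$KO=K[o_i][f_i]^\top=K[o_i]\,\mathcal R^{-\top}\widetilde Y^\top.$$
Thus $\bar K=\alpha[y_i]^\top$, and the learner can compute $\alpha=K[o_i]\mathcal R^{-\top}$ from the Gram matrix and the $o_i$.

**Step 2: the unannounced entries are nearly uninformative.** Let $q$ be the number of noisy vectors, including the spare ones, and let $d'=d-k$. The unannounced entries form the $q\times q$ matrix $\Gamma=W+\Delta$. Here $W=[g_i^\top g_j]$ is Wishart with $d'$ degrees of freedom, and $\Delta=[y_i^\top y_j]\succeq0$.

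The blind learner runs the learner of Step 1 with its own Wishart matrix in place of $\Gamma$. If a Cholesky factor fails to exist, it makes fixed admissible moves from then on.

Fix all randomness other than the Wishart matrix. In both games, the outcome is the same function of the matrix $\Gamma$ given to the learner, and so is $\Delta=\Delta(\Gamma)$. For $i\le j$, the entry $\Delta_{ij}$ depends only on the leading $(j-1)\times(j-1)$ block of $\Gamma$. Hence $\Gamma\mapsto\Gamma-\Delta(\Gamma)$ is a volume-preserving bijection of the symmetric matrices. It follows that $\Gamma$ has density $f(\Gamma-\Delta(\Gamma))$ in the real game and $f(\Gamma)$ in the blind game, where, on positive definite matrices,
$$f(\Gamma)\propto(\det\Gamma)^{(d'-q-1)/2}e^{-\operatorname{tr}\Gamma/2},\qquad\nabla\log f=\tfrac12\big((d'-q-1)\Gamma^{-1}-I\big).$$

In the blind game, Lemma 4(a) and Markov's inequality give
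$$\|\Gamma/d'-I\|\le C\sqrt{q/d'},\qquad\operatorname{tr}\Delta\le R/\eta$$
with overall probability at least $1-2\eta$. On this event, $\|\nabla\log f\|\le C\sqrt{q/d'}$ along the segment from $\Gamma$ to $\Gamma-\Delta$. The ratio of the real density to the blind density is then at least $\exp(-CR\sqrt{q/d'}/\eta)\ge1-\eta$. This proves the claim. ∎

For each core below, we exhibit an event $\mathcal E$ of probability at least $1-\eta$ on which Assumption 1 holds with $\kappa=\kappa_0$. We then show that every blind learner satisfies
$$\mathbb P\big(\mathcal E\text{ and }\rho(\bar A+\bar B\bar K)<1\big)\le6\eta. \tag{12}$$
By Lemma 6, a real learner has the same bound with $9\eta$. Averaging over $\mathcal E$ gives an admissible system on which its success probability is at most $9\eta/(1-\eta)<1/10$.

We may assume that the learner uses its whole budget of $N$ samples. We write $u_i$ for the input that produced sample $i$, with $u_i=0$ for an initial state.

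### E.2 The Term $\ell\log d_x$

Put $b=\lfloor\ell/4\rfloor$, $T_0=\lfloor\log d/(40\log\lambda)\rfloor$ and $N=(b+1)T_0$. Then $N\ge c\ell\log d$ for an absolute constant $c>0$.

**The core.** Take $k=\ell$ and
$$\bar A=\lambda I,\qquad\bar B=[H\ \ 0],\qquad H=I+\frac{\eta}{4\sqrt\ell}\,G,$$
where $G$ is an $\ell\times\ell$ standard Gaussian matrix. Only the first $\ell$ input coordinates act, so we identify $u_i$ with them.

The event $\mathcal E=\{\|H-I\|\le1/2\}$ has probability at least $1-\eta$, by Lemma 4(a) and Markov's inequality. On it, the gain $-\lambda H^{-1}$ sends the core state to zero in one step, so $\|P\|\le1+4\lambda^2$. The other parts of Assumption 1 are immediate.

**The environment.** Divide the samples into $b+1$ consecutive blocks of length $T_0$. Let $\xi_i$ be the fresh core Gaussian in sample $i$. If $i$ begins a block or a rollout, set $y_i=Hu_i+\xi_i$. Otherwise set
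$$y_i=\lambda y_{i-1}+Hu_i+\xi_i.$$
These are the noisy vectors. After each of the first $b$ blocks, the environment produces a clean copy of the last vector of that block. The clean vectors are linearly independent almost surely, because each contains fresh Gaussian noise.

By induction, the core state at sample $i$ differs from $y_i$ by a known linear combination of earlier clean vectors. So the real game supplies all the observations of the original learner.

The input bound gives $\mathbb E\|y_i\|^2\le C\lambda^{2T_0}d^{1/6}$, and $\lambda^{2T_0}\le d^{1/20}$. We may therefore take $R=Cd^{1/20+1/3}\log d$. Then $R^2(p+m)\le Cd^{14/15}\log^3d$, so Lemma 6 applies.

**What the blind learner knows.** Reveal all the $\xi_i$ and the spare vectors to the learner. Every vector then has the form $y_i=H\bar u_i+\bar\xi_i$, with $\bar u_i$ and $\bar\xi_i$ known. For a clean vector $y=H\bar u+\bar\xi$, all announcements are determined by $H\bar u$ and $H^\top y$. The interaction can thus be simulated with $2b$ two-sided queries to $G$, which we orthonormalize and pad if necessary.

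Condition on the resulting transcript, and use a basis that begins with the queries. By Lemma 4(b), the blocks $H_{11},H_{12},H_{21}$ are fixed, and
$$H_{22}=I+\frac{\eta}{4\sqrt\ell}G',$$
where $G'$ is standard Gaussian of size $j=\ell-2b\ge\ell/2$. Also, $\bar K=\Theta H^\top+\Theta_0$ for fixed matrices $\Theta$ and $\Theta_0$.

**Loss of controllability at a complex angle.** Represent $G'$ as $G(\zeta)$ from (8). The closed loop $M(\zeta)=\lambda I+[H(\zeta)\ \ 0]\bar K(\zeta)$ then has the form in Lemma 5 with $r=2$. Call a point of the unit circle *good* if $\|H(\zeta)-I\|\le1/2$ and $\rho(M(\zeta))<1$.

Suppose that $|\det(G_1-\mathrm iG_2)|^{1/j}\ge\eta\sqrt j$, and that at least a fraction $\eta$ of the circle is good. We derive a contradiction.

The existence of a good point gives $\|H_{11}^{-1}\|\le2$. The Schur complement $\Sigma(\zeta)=H_{22}(\zeta)-H_{21}H_{11}^{-1}H_{12}$ has norm at most $2$ at every good point. (If $b=0$, take $\Sigma=H$.)

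The polynomial $\zeta^j\det\Sigma(\zeta)$ has degree $2j$. Its leading and constant coefficients have modulus at least $(\eta^2/12)^j$. Since $\det\Sigma$ is real on the unit circle, the zeros are symmetric under $\zeta\mapsto1/\bar\zeta$.

Put $R_0=100/\eta^2$. If no zero satisfied $1\le|\zeta|\le R_0$, then $j$ zeros would have modulus above $R_0$, and $j$ would have modulus below $1/R_0$. Evaluating at a good point would give
$$2^j\ge\Big(\frac{\eta^2}{12}(R_0-1)(1-1/R_0)\Big)^j\ge\Big(\frac{100}{48}\Big)^j,$$
which is false.

So $H(\zeta_0)$ is singular for some $\zeta_0$ with $1\le|\zeta_0|\le R_0$. A left null vector of $H(\zeta_0)$ shows that $\lambda$ is an eigenvalue of $M(\zeta_0)$. Lemma 5 then gives $\lambda\le(4R_0/\eta^2)^2$, a contradiction for large $\lambda$.

By Lemma 4(c), the expected fraction of good points is therefore at most $3\eta+\eta$. This proves (12).

### E.3 The Term $\sqrt{\ell d_u}$

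Assume $m\ge100\ell$, and put $N=\lceil\sqrt{\ell m}\rceil$. Then $\ell\le N\le m$.

**The core.** Use blocks of sizes $\ell,\ell,\ell,m$, and set
$$\bar A=\begin{bmatrix}\lambda I&I&0&0\\0&0&0&0\\0&0&0&0\\0&0&0&0\end{bmatrix},\qquad\bar B=\begin{bmatrix}0\\D\\\tau D\\(1+\tau^2)I\end{bmatrix}.$$
The matrix $D\in\mathbb R^{\ell\times m}$ has independent $\mathcal N(0,1/m)$ entries. The scalar $\tau$ equals $(\zeta-\zeta^{-1})/(2\mathrm i)\in[-1,1]$, where $\zeta$ is independent and uniform on the unit circle.

Let $\mathcal E$ be the event that all singular values of $D$ lie in $[1/2,3/2]$. By Lemma 4(a), it has probability at least $1-2e^{-8}\ge1-\eta$. In core coordinates,
$$\Psi^\top=[I\ \ \lambda^{-1}I\ \ 0\ \ 0],\qquad A_u=\lambda I,\qquad B_u=D/\lambda.$$
Also, $A(I-\Pi)=0$. On $\mathcal E$ we have $\|B\|\le3$, and the gain $-\lambda^2D^\dagger$ gives $\|P\|\le1+4\lambda^4$. So Assumption 1 holds.

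**The environment.** The first $\ell$ coordinate vectors are produced at the start as clean vectors. At each sample, the environment announces the first block of the core state. It produces the core state with that block set to zero as a noisy vector. The real game again supplies the original observations. We may take $R=Cd^{1/3}$, so $R^2(p+m)\le Cd^{5/6}$ and Lemma 6 applies.

In the blind game, the gain has the form
$$\bar K=\big[\,K_0,\ \ \alpha(D\mathcal U+\Xi_1)^\top,\ \ \alpha(\tau D\mathcal U+\Xi_2)^\top,\ \ \alpha((1+\tau^2)\mathcal U+\Xi_3)^\top\big].$$
Here $\alpha\in\mathbb R^{m\times(N+m)}$ holds the coefficients of the noisy vectors, $\mathcal U=[u_1,\dots,u_N,0,\dots,0]$, and $\Xi_1,\Xi_2,\Xi_3$ are independent standard Gaussian matrices. Split $\alpha=[\alpha',\alpha'']$ and $\Xi_1=[\Xi',\Xi'']$ after column $N$.

Let $\mathcal F$ be generated by the learner's randomness, all first-block Gaussians (including those of the spare vectors), $\Xi'$, and the responses $Du_i$. We orthonormalize and pad these queries so that there are exactly $N$. Then $K_0$, $\alpha$ and $\mathcal U$ are $\mathcal F$-measurable. The variables $\zeta,\Xi'',\Xi_2,\Xi_3$ are independent of one another and of $(\mathcal F,D)$. Define
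$$\nu=\max_{j\le\ell}\sqrt j\,\sigma_j(\alpha),\qquad\chi=\operatorname{tr}(\alpha\,\Xi_1^\top D).$$

**Step 1: stability forces $\nu$ to be bounded.** Suppose $\nu>2\eta^{-3}$, with the maximum attained at $j$. Let $V_L\Sigma V_R^\top$ be the rank-$j$ truncated singular value decomposition of $\alpha$. Given $\mathcal F$, the matrix $G=V_R^\top\Xi_3^\top V_L$ is $j\times j$ standard Gaussian. It is independent of $\Xi_3^\top-V_RGV_L^\top$.

Condition on everything except $G$. The closed loop is
$$M_0+\bar BV_L\Sigma\,G\,V_L^\top[0\ \ 0\ \ 0\ \ I],$$
with $M_0$ fixed. Represent $G$ by (8), using a new uniform angle. The leading coefficient $M_1$ has the same nonzero eigenvalues as $\frac12(1+\tau^2)\Sigma(G_1-\mathrm iG_2)$. By Lemma 4(c), except with probability $3\eta$,
$$\rho(M_1)\ge\tfrac12\sigma_j(\alpha)\,|\det(G_1-\mathrm iG_2)|^{1/j}\ge\eta\nu/2>\eta^{-2}.$$
Lemma 5 then shows that less than a fraction $\eta$ of the angles give a stable closed loop. Hence
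$$\mathbb P(\text{stable and }\nu>2\eta^{-3})\le4\eta. \tag{13}$$

**Step 2: stability forces $\chi$ to be large.** Now condition on everything except $\zeta$. The closed loop $M(\zeta)$ has the form in Lemma 5 with $r=4$.

At $\zeta_0=\sqrt2-1$ we have $\tau=\mathrm i$ and $1+\tau^2=0$. There $\bar B$ has rank at most $\ell$, so $M(\zeta_0)$ has rank at most $2\ell$. The terms containing $\mathcal U$ cancel in its trace:
$$\operatorname{tr}M(\zeta_0)=\lambda\ell+\operatorname{tr}(\bar K\bar B)=\lambda\ell+\operatorname{tr}\big(\alpha(\Xi_1+\mathrm i\,\Xi_2)^\top D\big).$$
The real part of this trace is $\lambda\ell+\chi$. So $|\chi|\le\lambda\ell/2$ implies $\rho(M(\zeta_0))\ge\lambda/4$.

On the other hand, stability on a fraction $\eta$ of the circle would give $\rho(M(\zeta_0))\le(5/\eta^2)^4$, by Lemma 5. Since $\chi$ does not depend on $\zeta$, for large $\lambda$ we obtain
$$\mathbb P(\text{stable and }|\chi|\le\lambda\ell/2)\le\eta. \tag{14}$$

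**Step 3: the two requirements conflict.** Write $D=D'+D''$, where $D'$ is $D$ times the orthogonal projector onto the span of the queries. By Lemma 4(b), $\sqrt m\|D'\|$ has the law of the norm of an $\ell\times N$ standard Gaussian matrix. Given $\mathcal F$, the matrix $D''$ is centered Gaussian, with variance at most $1/m$ in each direction. Decompose
$$\chi=\operatorname{tr}(\alpha'\,\Xi'^\top D')+\operatorname{tr}(\alpha'\,\Xi'^\top D'')+\operatorname{tr}(\alpha''\,\Xi''^\top D).$$

- The matrix $\Xi'^\top D'$ has rank at most $\ell$, and $\sum_{j\le\ell}\sigma_j(\alpha')\le2\nu\sqrt\ell$. By von Neumann's trace inequality, the first term has modulus at most $2\nu\sqrt\ell\,\|\Xi'\|\|D'\|$.
- Given $\mathcal F$, the second term is a centered Gaussian with standard deviation at most $\nu\sqrt{\ell/m}\,\|\Xi'\|$.
- Given $(\mathcal F,D)$, the third term is a centered Gaussian with standard deviation at most $\nu\|D\|_F$.

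By Lemma 4(a) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[|\chi|\,\mathbf 1\{\nu\le2\eta^{-3}\}\big]\le C\eta^{-3}\big(N\sqrt{\ell/m}+\sqrt{\ell N/m}+\sqrt\ell\big)\le C\eta^{-3}\ell.$$
For large $\lambda$, Markov's inequality gives
$$\mathbb P(\nu\le2\eta^{-3}\text{ and }|\chi|>\lambda\ell/2)\le\eta. \tag{15}$$
Adding (13), (14) and (15) proves (12).

### E.4 Proof of Theorem 3

Section E.2 rules out budgets of at most $c\ell\log d$ samples. Section E.3 rules out budgets of at most $\sqrt{\ell m}$ samples when $m\ge100\ell$. When $m<100\ell$, we have $\sqrt{\ell m}<10\ell\le c\ell\log d$ for large $d_0$.

In every case, a budget of at most $\max\{c\ell\log d,\sqrt{\ell m}\}$ is therefore insufficient. Taking $c_0=\min\{c,1\}/2$ completes the proof. ∎
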